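# A Short Proof of the Local Optimality Criterion for M-Convex Functions on Jump Systems under a Sum Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota proved that a point minimizes an M-convex function on a constant-parity jump system, among the points with the same component sum, as soon as it does so within $\ell_1$-distance four. We give a short direct proof of this theorem with no additional hypothesis. The difference of two feasible points is split into moves of length two, and the moves that raise the sum are paired with those that lower it. Nothing beyond the defining exchange axiom is used. The proof also shows that optimality can be tested with $O(n^2)$ function evaluations in dimension $n$.

**Keywords:** jump system, M-convex function, exchange axiom, local optimality, sum constraint

**AMS Classifications:** 90C10; 90C25, 90C27.

## 1 Introduction

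A theorem of Murota [12] reduces the minimization of an M-convex function on a constant-parity jump system, under a prescribed component sum, to a local question. It says that a feasible point is optimal unless some feasible point within $\ell_1$-distance four is better. The theorem grew out of the work of Apollonio and Sebő [2], [3], who found this criterion for the problem of choosing a given number of edges of a graph so as to minimize a separable convex function of the degrees.

Jump systems are due to Bouchet and Cunningham [4], and separable convex minimization over them was treated in [1]. The M-convex functions of [12] need not be separable. They include M-convex functions on base polyhedra [11] and, up to sign, valuated delta-matroids [5]. Later work has dealt with operations on these functions [7], polynomial-time unconstrained minimization [14], and local optimality when the parity of every coordinate is fixed [8]. For related problems in which each coordinate is restricted to a list, see [6], [13].

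The difficulty with a sum constraint is that the feasible set need not be a jump system, so that an exchange between two feasible points may leave it. For graphs one can restore the sum by switching along two edge-disjoint alternating walks at once [3]. In a general jump system, two moves that are possible separately may be impossible together (Example 4.1). The only proof of the general theorem known to us is that of [12, Theorem 4.1]. It takes a closest counterexample, excludes the exchanges that preserve the sum, and then combines four exchange inequalities, two of which are resolved into three alternatives each.

The purpose of this paper is to give a simpler proof of the same theorem (Theorem 4.2). It has two steps, each a few lines long:

(i) The cost of going from $x$ to $y$ is at least the total cost of some moves of length two that add up to $y-x$, all evaluated at $x$ (Lemma 3.1).

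(ii) At a local optimum, a move that raises the sum and a move that lowers it have nonnegative total cost (by Lemma 4.1).

Since moves of these two kinds are equally numerous in (i) when $x$ and $y$ have the same sum, the theorem follows. Step (i) adapts a standard inequality for valuated matroids, step (ii) is one of the four inequalities of [12], and the pairing comes from the graph case. Our contribution is the observation that these suffice for every M-convex function; Remarks 3.1 and 4.1 give the details. The same two lemmas yield an optimality condition involving only moves of length two (Theorem 4.3), which is used in Section 5.

## 2 Exchange Axioms

Throughout, $V$ is a finite set. For $x\in\mathbf Z^V$ we write $x(V)=\sum_{v\in V}x(v)$ and $\|x\|_1=\sum_{v\in V}|x(v)|$. Inequalities between vectors are componentwise, and $[x,y]$ is the smallest box of integer points containing $x$ and $y$. An *$(x,y)$-increment* is an integer vector $s$ with $\|s\|_1=1$ and $x+s\in[x,y]$.

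Following [12], a function $f:J\to\mathbf R$ on a nonempty set $J\subseteq\mathbf Z^V$ is *M-convex* when it has the following property.

**(M-EXC)** Whenever $x,y\in J$ and $s$ is an $(x,y)$-increment, some $(x+s,y)$-increment $t$ satisfies $x+s+t\in J$, $y-s-t\in J$ and
$$f(x)+f(y)\ge f(x+s+t)+f(y-s-t).$$

The sets $J$ that carry such a function are exactly the constant-parity jump systems, by a result of Geelen [12, Lemma 2.1]; we shall not use this fact. From now on $f:J\to\mathbf R$ is M-convex. The set $J$ may be infinite, and no minimum is assumed to be attained.

A *move* is a vector $d\in\mathbf Z^V$ with $\|d\|_1=2$. All we need from (M-EXC) is the weak exchange axiom of [12], which we write in the following form.

**(M-EXC$_{\rm w}$)** If $x,y\in J$ and $x\ne y$, there is a move $d$ such that $x+d$ and $y-d$ lie in $J\cap[x,y]$ and
$$f(x)+f(y)\ge f(x+d)+f(y-d).$$

To obtain it, apply (M-EXC) with any $(x,y)$-increment $s$ and put $d=s+t$. Both increments lead toward $y$, so $\|d\|_1=2$ and $x+d\in[x,y]$. The point $y-d$ is the reflection of $x+d$ in the center of this box, and hence lies in the box as well.

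## 3 Unconstrained Minimization

Fix $x\in J$. We call a move $d$ *available* (at $x$) if $x+d\in J$, and then define its *cost* by
$$\Delta(d)=f(x+d)-f(x).$$
The costs at the single point $x$ bound $f$ from below on all of $J$.

**Lemma 3.1** *For every $y\in J$ there are moves $d_1,\dots,d_m$ $(m\ge0)$, all available at $x$, such that*
$$y-x=\sum_{i=1}^m d_i,\qquad f(y)-f(x)\ge\sum_{i=1}^m\Delta(d_i).\tag{3.1}$$

(Proof) We use induction on $\|y-x\|_1$, taking $m=0$ if $y=x$. If $y\neq x$, then (M-EXC$_{\rm w}$) gives an available move $d$ with $y-d\in J\cap[x,y]$ and
$$f(y)-f(x)\ge\Delta(d)+\bigl(f(y-d)-f(x)\bigr).$$
The point $y-d$ lies in $[x,y]$ and differs from $y$, so it is closer to $x$ than $y$ is. Apply the induction hypothesis to $y-d$ and append $d$ to the resulting list. ■

The criterion without a sum constraint can be read off at once.

**Theorem 3.2** ([12, Theorem 3.3]) *A point $x\in J$ minimizes the M-convex function $f$ on $J$ if and only if $\Delta(d)\ge0$ for every move $d$ available at $x$.*

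(Proof) Necessity is clear, and (3.1) gives sufficiency. ■

**Remark 3.1** Lemma 3.1 and its proof are the jump system version of the "upper-bound lemma" for valuated matroids [10] and of its counterpart on base polyhedra [11, Chapter 6]. The lemma does not assert that $x+\sum_{i\in I}d_i\in J$ for every subset $I$ of indices. Decompositions with that stronger property are the subject of Kobayashi [6], who notes that they exist for the degree sequences of a graph but not for all constant-parity jump systems. ■

## 4 Minimization under Sum Constraint

For an integer $k$ let $J_k=\{x\in J\mid x(V)=k\}$. A move $d$ is called *up*, *level* or *down* according as $d(V)$ equals $2$, $0$ or $-2$. Since $\|d\|_1=2$, there is no other possibility. Moreover, $d$ is up exactly when $d\ge0$, and down exactly when $d\le0$.

A single exchange brings the results of an up move and a down move back to $J_k$.

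**Lemma 4.1** *Let $d$ be an up move and $e$ a down move, both available at $x\in J_k$. Then there are $z,z'\in J_k\cap[x+e,x+d]$ with*
$$f(x+d)+f(x+e)\ge f(z)+f(z').\tag{4.1}$$
*Both $z$ and $z'$ are within $\ell_1$-distance four of $x$.*

(Proof) By (M-EXC$_{\rm w}$) for the pair $(x+e,x+d)$, there is a move $c$ such that $z=x+e+c$ and $z'=x+d-c$ lie in $J\cap[x+e,x+d]$ and satisfy (4.1). As $e\le0\le d$, the point $x+e$ is the lowest corner of this box. Hence $c\ge0$, so $c(V)=2$ and $z(V)=z'(V)=k$. Finally, the box contains $x$ and has $\ell_1$-diameter $\|d-e\|_1=4$. ■

We can now prove Murota's theorem.

**Theorem 4.2** ([12, Theorem 4.1]) *Suppose that $f$ is M-convex on a constant-parity jump system $J$. A point $x\in J_k$ minimizes $f$ on $J_k$ if and only if it minimizes $f$ on $\{z\in J_k\mid\|z-x\|_1\le4\}$.*

(Proof) Only sufficiency needs proof. Given $y\in J_k$, take moves $d_1,\dots,d_m$ as in Lemma 3.1. Since $\sum_i d_i(V)=y(V)-x(V)=0$, the list contains as many up moves as down moves. Pair them arbitrarily. For each pair $(d,e)$, Lemma 4.1 and local optimality give
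$$\Delta(d)+\Delta(e)\ge f(z)+f(z')-2f(x)\ge0.$$
The remaining moves are level, and have nonnegative cost by local optimality. Therefore $f(y)-f(x)\ge\sum_i\Delta(d_i)\ge0$. ■

**Remark 4.1** The exchange in Lemma 4.1 is the one made in inequality (4.3) of [12]. There its three possible outcomes are listed, whereas the box treats them together. The rest of the proof in [12] works with a better point $y$ closest to $x$. It shows that no exchange between $x$ and $y$ preserves the sum, forces one exchange upward and another downward by prescribing the first increment, and makes a further three-way exchange near $y$ in order to return to $J_k$.

Lemma 3.1 replaces all of this. Its induction runs over the whole of $J$, so it accepts whichever exchange the axiom offers and never has to return to $J_k$. The sum of $y$ enters only in the final count. The pairing in that count corresponds to the pairs of alternating walks used by Apollonio and Sebő [2], [3]. ■

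The proof adds the costs of two paired moves, but does not need to carry out both moves together. The following example shows why this matters.

**Example 4.1** Let $J$ consist of the vectors of even sum in $\{0,1\}^4$ other than $(1,1,0,0)$, and let $f=0$. We check (M-EXC) for $x,y\in J$ and an $(x,y)$-increment $s$. If $\|x-y\|_1=2$, the exchange simply swaps $x$ and $y$. Otherwise $x$ and $y$ are complementary, and $J$ contains another complementary pair. One member of that pair differs from $x$ in the coordinate of $s$. This member has the form $x+s+t$, and the other is $y-s-t$.

At $x=(0,0,1,1)$ the moves $d=(1,1,0,0)$ and $e=(0,0,-1,-1)$ are both available, but $x+d+e\notin J$. ■

The two lemmas give a little more. For $x\in J_k$ let $\mu_+$, $\mu_0$ and $\mu_-$ be the least cost of an available up, level and down move, respectively. The value is $+\infty$ when no move of that kind is available. As there are only finitely many moves, none of these values is $-\infty$.

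**Theorem 4.3** *For an M-convex function $f:J\to\mathbf R$ and $x\in J_k$, the following are equivalent.*

(a) *$x$ minimizes $f$ on $J_k$.*

(b) *$\mu_0\ge0$ and $\mu_++\mu_-\ge0$.*

(c) *For some $\alpha\in\mathbf R$ we have $f(y)\ge f(x)+\alpha\,(y(V)-k)$ for all $y\in J$.*

*When they hold, every real $\alpha$ with $-\mu_-\le2\alpha\le\mu_+$ can be used in* (c).

(Proof) Assume (a). Then $\mu_0\ge0$. If $\mu_+$ and $\mu_-$ are both finite, Lemma 4.1 gives $\mu_++\mu_-\ge0$, and otherwise this inequality is trivial.

Assume (b). Then there is a real $\alpha$ with $-\mu_-\le2\alpha\le\mu_+$. For any such $\alpha$, every available move satisfies $\Delta(d)\ge\alpha\,d(V)$. Substituting this in (3.1) gives (c).

Finally, (c) restricted to $y\in J_k$ is (a). ■

**Corollary 4.4** *Let $x$ minimize the M-convex function $f$ on $J_k$. If $J_{k+2}\ne\emptyset$, then an up move is available at $x$, and a cheapest one leads to a minimizer on $J_{k+2}$. The same holds for down moves and $J_{k-2}$. If both sets are nonempty, then*
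$$\min_{J_{k-2}}f+\min_{J_{k+2}}f\ge2\min_{J_k}f.$$

(Proof) For $y\in J_{k+2}$ the list in Lemma 3.1 contains an up move, so $\mu_+$ is finite. Theorem 4.3 with $\alpha=\mu_+/2$ shows that $f\ge f(x)+\mu_+$ on $J_{k+2}$, and a cheapest up move attains this bound. For $J_{k-2}$ argue in the same way with $\alpha=-\mu_-/2$. The displayed inequality is then $\mu_++\mu_-\ge0$. ■

**Remark 4.2** Corollary 4.4 recovers the monotone chains of minimizers and the convexity of the optimal values in Theorems 4.2 and 4.3 of [12], which extend results of [9] for valuated delta-matroids. The multiplier in (c) also appears in [12], where it is derived from those two theorems. Here it comes first, directly from the costs at $x$. ■

## 5 Algorithms

Suppose that $f$ is given by an evaluation oracle that returns $+\infty$ outside $J$. A search through the neighborhood in Theorem 4.2 takes $O(|V|^4)$ evaluations, which is the bound stated for a constrained descent step in [12, Section 5]. By Theorem 4.3, $O(|V|^2)$ evaluations are enough.

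**Descent step at $x\in J_k$**

1. Evaluate $f(x)$, and $f(x+d)$ for all $2|V|^2$ moves $d$. Determine $\mu_+$, $\mu_0$ and $\mu_-$.
2. If $\mu_0<0$, return $x+d$ for a cheapest level move $d$.
3. If $\mu_++\mu_-<0$, take a cheapest up move $d$ and a cheapest down move $e$, and return a point minimizing $f$ on $J_k\cap[x+e,x+d]$.
4. Otherwise report that $x$ is optimal on $J_k$.

Step 2 clearly returns a better point of $J_k$. In Step 3 the box has at most $2^4$ points, since its side lengths add up to four. By Lemma 4.1 it contains $z,z'\in J_k$ with $f(z)+f(z')<2f(x)$, so the returned point is again better than $x$. Step 4 is correct by Theorem 4.3. This bound concerns a single step; we make no claim about the number of steps.
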